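# Communication Is Not Enough! A Sharp Threshold for Learning in Games with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with general long-term constraints and Slater margin $\rho$ can secure a fraction $\rho/(1+\rho)$ of the optimal reward against an adversary. In many applications the environment consists of other learners playing a fixed game. That game has an equilibrium in which everyone is feasible and has no regret, so one may hope to do much better. We determine the communication that this takes. With $n$ learners, the ratio $\rho/(1+\rho)$ is reached in $O(\log n)$ rounds, while **every larger constant ratio requires $2^{\Omega(n)}$ bits**. Up to the constant in the exponent, this is the cost of exchanging all payoff tables.

The bound is unconditional. It holds with one constraint and a constant number of actions per learner, and with constant additive error averaged over the learners. It applies to all uncoupled dynamics, even if each learner knows its own reward and cost functions in full. In particular, one constraint per player makes coarse correlated equilibria exponentially hard to reach, as Nash equilibria are.

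## 1 Introduction

We study $n$ decision makers who interact for $T$ rounds, each subject to its own long-term constraint. In round $t$, the joint action profile $\mathbf x_t$ gives learner $i$ a reward $f_i(\mathbf x_t)\in[0,1]$ and a cost $g_i(\mathbf x_t)\in[-1,1]$. The learner wants a large total reward while keeping $\sum_t g_i(\mathbf x_t)\le o(T)$. Bidders with budget or return-on-investment constraints are the standard example.

From one learner's point of view, this is the problem of bandits with general constraints. Bernasconi, Castiglioni and Celli [4] gave an algorithm that has no regret on stochastic inputs and earns a fraction $\rho/(1+\rho)$ of the optimum on adversarial inputs. Here $\rho$ is the margin by which a safe strategy satisfies the constraints. They also showed that this ratio is optimal. For small $\rho$ the two guarantees are far apart, so it matters which one describes an environment made of other learners.

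There is reason to hope for the first. The game does not change, the other learners are not hostile, and an exact equilibrium exists. Without constraints, all learners reach small regret in $O(\log n)$ rounds. Is there a learning rule that, when adopted by everyone, does the same under constraints, or at least improves on $\rho/(1+\rho)$?

### 1.1 Technical Challenges

Adversarial lower bounds change the future after the learner has committed to the past. A fixed game cannot do this, and the learners may explore it before settling on a distribution of play. Since a solution always exists, it must be hidden. Lower bounds for Nash equilibria hide it by exploiting the independence of the players' actions, whereas our learners may correlate arbitrarily.

Near the threshold, the constraints are also very weak. If the target ratio $\alpha$ is slightly above $\rho/(1+\rho)$, a learner can pursue reward at rate $\alpha$, ignoring costs, for all but a small fraction of the time. Different learners may economize at different times.

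A natural remedy is to give each learner $K$ roles, so that it overspends whenever one of its roles does. Applied to a hard instance with $d$ components, this needs $d^K$ learners and loses the exponential rate. A learner with several roles may also see both halves of the input, which rules out a communication bound.

### 1.2 Contributions

We prove that the communication complexity of reaching ratio $\alpha$ jumps from $O(n\log n)$ to $2^{\Theta(n)}$ exactly at $\alpha=\rho/(1+\rho)$ (Proposition 4.1 and Theorem 4.2). Consequently, for exponentially many rounds and on every time interval, any uncoupled dynamics leaves a constant fraction of the learners with linear $\alpha$-regret or linear violation (Corollary 8.1).

The proof has three parts.

1. We build a hard fixed-point problem on a product of just two stars, each with exponentially many rays. A circuit of constantly many *registers* solves it.
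2. We implement each register by teams of constrained learners, using an error-correcting code. The number of learners stays linear.
3. We arrange copies of the circuit in a tree. A *descent lemma* shows that either some copy works, or one set of teams overspends almost all the time. This gives the exact threshold.

Our hard games are constructed for the purpose, so the result does not rule out fast learning in a particular auction format.

## 2 Related Work

**Adversarial constraints.** No-regret learning against the best strategy that is feasible on average is impossible [18]. For a budget $B=\Theta(T)$, the ratio $B/T$ appears in [3, 8]. For general constraints, $\rho/(1+\rho)$ was obtained in [9] with known $\rho$, and in [4, 6] without it. Recent bounds adapt to the non-stationarity of the constraints [21]. These guarantees concern a single learner.

**Constrained learners in games.** Simultaneous budget pacing converges under a monotonicity assumption [3], and has welfare guarantees without convergence [14]. A learner facing an optimizer in a budgeted game is studied in [13].

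**Constrained equilibria.** Constrained $\Phi$-equilibria were studied in [7]. The closest result to ours is by Bernasconi, Castiglioni, Celli and Farina [5], who prove that computing one is PPAD-complete. Their reduction concerns ratio $1$ at inverse-polynomial accuracy, with several constraints per player and no Slater margin. Its games have polynomial-size descriptions, so it gives no superpolynomial communication bound.

**Communication complexity.** Communication bounds limit the speed of all uncoupled dynamics [10, 15]. Correlated equilibria need only polynomial communication [15], while approximate Nash equilibria need $2^{\Omega(n)}$ bits [2]. The End-of-Line theorem of [2] is the only hardness result that we import.

**Other related works.** Several ingredients adapt earlier ideas. Embedding a line in a fixed-point problem goes back to [16], and our map resembles the one on a fan of triangles in [17]. Composing two privately held maps is from [19], and the use of codes in fixed-point reductions is from [20]. Our tree of amplifiers follows the purification trees of [12]. Rapidly increasing reward levels appear in the adversarial bound of [3].

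## 3 Preliminaries

There are $n$ learners, each with action set $\mathcal X=\{0,1,\dots,K\}$. In a *game with margin $\rho\ge0$*, learner $i$ has a reward $f_i:\mathcal X^n\to[0,1]$ and one cost $g_i:\mathcal X^n\to[-\max\{1,\rho\},1]$. Action $0$ is safe: it has reward $0$ and cost $-\rho$ whatever the others do. For $\rho\le1$ this is the normalization of [4]. Larger values are used only for knapsacks. Throughout,
$$q:=\frac{\rho}{1+\rho}.$$

### 3.1 Baselines

Let $\xi$ be a distribution over profiles, such as the empirical distribution of play. The baseline is the best fixed action that is feasible on average:
$$\mathrm{Opt}_i(\xi):=\max\big\{\mathbb E_\xi f_i(x,\mathbf x_{-i}) : x\in\mathcal X,\ \mathbb E_\xi\, g_i(x,\mathbf x_{-i})\le0\big\}.$$
For a target ratio $\alpha\le1$, define
$$\mathrm{err}_i(\xi):=\max\big\{0,\ \alpha\,\mathrm{Opt}_i(\xi)-\mathbb E_\xi f_i,\ \mathbb E_\xi\, g_i\big\},\qquad \mathrm{Err}_\alpha(\xi):=\frac1n\sum_i\mathrm{err}_i(\xi).$$
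Thus $\mathrm{err}_i$ covers both $\alpha$-regret and violation. Using pure actions and averaging over learners make our lower bound stronger. The upper bounds hold for every learner, and also against feasible mixed strategies.

### 3.2 Protocols

In a *protocol*, learner $i$ knows $\rho$, $f_i$ and $g_i$. The learners share random coins and write bits on a public blackboard. The output is a function of the blackboard and the coins.

In *uncoupled dynamics*, each learner chooses its action using its own functions, random coins and all past profiles. This includes learning with bandit or full feedback. For constant $K$, a run of $T$ rounds is a protocol with $O(nT)$ bits.

## 4 On Guarantees in Self-Play

The two upper bounds are standard. Omitted proofs are in the appendix.

**Proposition 4.1.** Fix $\rho$, $K$ and $\epsilon>0$.

1. For $\alpha\le q$, uncoupled bandit dynamics reach $\max_i\mathrm{err}_i\le\epsilon$ with probability at least $1-1/n$ in $O(\log n)$ rounds, hence with $O(n\log n)$ bits.
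2. For $\alpha=1$, a protocol with $2^{O(n)}$ bits outputs a distribution with $\max_i\mathrm{err}_i\le\epsilon$.

Our main theorem shows that the second bound is tight as soon as $\alpha>q$.

**Theorem 4.2.** For every $\rho\ge0$ and every $\alpha\in(q,1]$, there are constants $K$ and $\epsilon,c>0$ such that the following holds for all large $n$. There is a distribution over $n$-learner games with margin $\rho$ and $K+1$ actions on which every protocol with at most $2^{cn}$ bits outputs a distribution $\xi$ satisfying
$$\mathrm{Err}_\alpha(\xi)\le\epsilon$$
with probability at most $2^{-cn}$.

## 5 Register Framework

### 5.1 One Risky Action Is Not Enough

**Example 5.1.** Let $K=1$ and $\rho\le1$. A learner plays action $1$ with probability $2q$ until that action's cumulative cost exceeds the number of remaining rounds. Afterwards it plays safe.

If the learner stops, action $1$ is infeasible and the baseline is $0$. Otherwise it earns a fraction $2q$ of that action's reward. At its last active round $t$, the action's cumulative cost is at most $\min\{t,T-t+2\}$. Its own expected total cost is therefore at most $2q(1+\rho)(T/2+1)-\rho T=O(1)$.

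So two-action games cannot give the threshold $q$. We will use $K$ nested actions, one for each level of a tree of circuits.

### 5.2 Fixed Points on Two Stars

An *End-of-Line instance* is a directed graph on $\{0,1\}^d$ consisting of vertex-disjoint paths and isolated vertices. One path starts at $0^d$. Bob holds a map $\mathsf B$ that assigns each vertex a *note* of $\Theta(d)$ bits. Alice holds a map $\mathsf A$ such that $\mathsf A(v,\mathsf B(v))$ lists the predecessor and successor of $v$, when they exist. A *solution* is an endpoint of a path, other than $0^d$. A candidate solution can be checked with $O(d)$ bits.

**Theorem 5.2** (Babichenko and Rubinstein [2]). Finding a solution with probability $2/3$ requires $2^{\Omega(d)}$ bits of randomized communication.

This is their simulated End-of-Any-Line problem, with Bob's three indices serving as the note.

A *label* is a pair (vertex, note), and $\mathcal W$ is the set of labels. Define
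$$\mathcal S:=\{\mu e_w: w\in\mathcal W,\ \mu\in[0,1]\}\subset\mathbb R^{\mathcal W},\qquad \mathcal Y:=\mathcal S\times\mathcal S,$$
both with the $\ell_1$ norm. A point of $\mathcal Y$ *names* at most two vertices, those in its labels of positive mass.

**Lemma 5.3.** There are absolute constants $L\ge1$ and $\epsilon_0>0$, a $1$-Lipschitz map $G_B:\mathcal Y\to\mathcal Y$ determined by $\mathsf B$, and an $L$-Lipschitz map $G_A:\mathcal Y\to\mathcal Y$ determined by $\mathsf A$, such that every $y$ with $\|G_A(G_B(y))-y\|\le\epsilon_0$ names a solution.

### 5.3 Registers

**Definition 5.4.** A *register* is a pair of jointly distributed random variables: an input $I\in\mathcal W\cup\{\bot,*\}$ and an output $O\in\mathcal W\cup\{\bot\}$. The symbol $*$ stands for all labels and $\bot$ for none. Given $\delta,\theta>0$, a label $w$ is *light* if $\Pr(I\in\{w,*\})\le\frac12+\delta$. The register is

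- *truthful* if $\Pr(O\text{ is a light label})\le\theta$;
- *responsive* if $\Pr(O=\bot)\le\theta+\delta^{-1}\Pr(I\notin\{w,*\})$ for every label $w$.

In our game, small regret will enforce truthfulness, and a failure of responsiveness will be costly. The next lemma assumes no independence between registers.

**Lemma 5.5.** For every $\delta\in(0,1/4)$ there are $\theta\in(0,\delta)$ and a finite set $\mathcal R$, depending only on $\delta$, with the following property. For every End-of-Line instance there are maps $\mathrm{in}_r$, for $r\in\mathcal R$, and $\mathrm{dec}$, defined on $(\mathcal W\cup\{\bot\})^{\mathcal R}$, such that:

1. Each $\mathrm{in}_r$ depends only on $\mathsf A$ or only on $\mathsf B$. The map $\mathrm{dec}$ depends on neither and returns at most two vertices.
2. If $\mathbf O=(O_r)_{r\in\mathcal R}$ is random and every register $(\mathrm{in}_r(\mathbf O),O_r)$ is truthful and responsive, then $\mathrm{dec}(\mathbf O)$ contains a solution with probability at least $1/2$.

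## 6 Descent Lemma

Fix $\rho$ and $\alpha>q$. We build a game from $K$ End-of-Line instances. Write $\mathrm{in}^j_r$ for the input maps of instance $j$.

**Constants.** Set
$$\gamma=\frac{\alpha-q}{2},\qquad \pi=q+\gamma,\qquad \delta=\frac{\gamma}{18+2\rho}.$$
Take $\theta$ and $\mathcal R$ from Lemma 5.5, and let $K$ be the least integer with $(1-\theta)^K\le\delta$.

Write $|\mathcal W|=2^N$, so $N=\Theta(d)$. Fix a code $C:\mathcal W\to\Sigma^N$ with $|\Sigma|=\lceil4^{2/\delta^2}\rceil$ in which distinct codewords agree in at most $\delta^2N/2$ positions. It can be built greedily, since each codeword excludes at most $2^N|\Sigma|^{(1-\delta^2/2)N}$ words. Finally, set
$$Q=(|\mathcal R||\Sigma|)^K,\quad \eta=\frac{\theta\delta^3}{2Q},\quad M=\Big\lceil\frac{6}{\gamma\eta}\Big\rceil,\quad S=M^{K+1},\quad \epsilon=\frac1S.$$
Of these parameters, only $N$ depends on $d$.

**Learners.** There is a *team* of $S$ learners for each
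$$\ell=(p,\ r_1,\dots,r_K,\ a_1,\dots,a_K)\in[N]\times\mathcal R^K\times\Sigma^K.$$
Hence $n=SQN=\Theta(d)$. For $j\in[K]$, let $\phi_{\ell,j}(\mathbf x)$ be the fraction of team $\ell$ that plays an action in $\{1,\dots,j\}$. Its *shortfall* is $s_{\ell,j}:=\max\{0,\pi-\phi_{\ell,j}\}$.

**Rewards.** Let $\omega_k=M^{k-K}/2$, so that $\sum_k\omega_k\le1$. A member of team $\ell$ who plays $j\ge1$ earns
$$\sum_{k=j}^K\omega_k\, s_{\ell,k}(\mathbf x).$$

**Registers.** The following objects are functions of $\mathbf x$ and of a threshold $\zeta\in[\delta,2\delta]$. Let $u\in\mathcal R^j$ be a word with $1\le j\le K$.

- A pair $(p,a)\in[N]\times\Sigma$ is *shown at $u$* if $s_{\ell,j}>\zeta$ for some team $\ell$ with position $p$, with $(r_1,\dots,r_j)=u$, and with $a_j=a$.
- The *pairs of a label* $w$ are $(p,C(w)_p)$ for $p\in[N]$. The output $O_u$ is the first label with at least $\delta N$ of its pairs shown at $u$. It is $\bot$ if there is no such label.

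Each word $u$ of length $j-1<K$ carries a copy of the circuit for instance $j$:
$$\mathbf O^u:=(O_{ur})_{r\in\mathcal R},\qquad I_{ur}:=\mathrm{in}^j_r(\mathbf O^u).$$
A pair $(p,a)$ is *expensive at $u$* if $I_u=*$, or if $I_u$ is a label with $C(I_u)_p=a$. Let $\mathcal L_u$ be the event that $O_{u'}\ne\bot$ for every nonempty prefix $u'$ of $u$, including $u$ itself. For the empty word, $\mathcal L_u$ always holds.

**Costs.** For team $\ell$, write $u_j=(r_1,\dots,r_j)$. Set $c_{\ell,0}=-\rho$ and, for $j\ge1$,
$$c_{\ell,j}(\mathbf x,\zeta):=\begin{cases}-\rho&\text{if }\mathcal L_{u_{j-1}}\text{ fails},\\ 1-10\delta&\text{if }\mathcal L_{u_{j-1}}\text{ holds and }(p,a_j)\text{ is expensive at }u_j,\\ -1&\text{otherwise.}\end{cases}$$
A member $i$ has cost $g_i(\mathbf x):=\mathbb E_\zeta\, c_{\ell,x_i}(\mathbf x,\zeta)$, where $\zeta$ is uniform on $[\delta,2\delta]$.

Given $\xi$, all probabilities below refer to $\mathbf x\sim\xi$ and an independent uniform $\zeta$.

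**Lemma 6.1.** Suppose $\mathrm{Err}_\alpha(\xi)\le\epsilon$. If $|u|<K$ and $\Pr(\mathcal L_u)\ge\delta$, then every register $(I_{ur},O_{ur})$ is truthful under $\Pr(\cdot\mid\mathcal L_u)$.

Call a profile $\mathbf x$ *revealing* if, for some $\zeta$ and some word $u$ with $|u|<K$, the list $\mathrm{dec}(\mathbf O^u)$ contains a solution of instance $|u|+1$.

**Lemma 6.2** (Descent lemma). If $\mathrm{Err}_\alpha(\xi)\le\epsilon$, then a profile drawn from $\xi$ is revealing with probability at least $\delta/2$.

Intuitively, a circuit that fails has an unresponsive register. The teams of one codeword then overspend while that register outputs $\bot$. We condition on the remaining event and repeat the argument in the circuit below that register. After at most $K$ steps, the surviving teams have almost no time left in which to save.

## 7 General Guarantees

Each learner has one role per level, so it sees at most one side of each instance. This lets us transfer Theorem 5.2 to the game.

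**Theorem 7.1.** There is $c>0$ such that, for all large $d$, some distribution over the games of Section 6 has the following property. A protocol that uses at most $2^{cn}$ bits and outputs at most $2^{cn}$ profiles outputs a revealing one with probability at most $2^{-cn}$.

*Proof of Theorem 4.2.* Run the protocol and sample one profile from its output using the public coins. By Lemma 6.2 and Theorem 7.1, the protocol succeeds with probability at most $(2/\delta)2^{-cn}$. Decreasing $c$ gives the claim when $n=SQN$.

For other large $n$, take the largest game that fits and add dummy learners with reward $0$ and cost $-\rho$. They form at most half of the population, so it suffices to halve $\epsilon$ and $c$. ∎

## 8 Applications

### 8.1 Learning with General Constraints

**Corollary 8.1.** Fix $\rho\ge0$ and $\alpha\in(q,1]$. There are $K$ and $\epsilon,c>0$ such that, for all large $n$ and all uncoupled dynamics, some game with margin $\rho$ has the following property with probability at least $1-2^{-cn}$. On every interval $J$ within the first $2^{cn}$ rounds, at least $\epsilon n$ learners have $\alpha$-regret or cumulative violation at least $\epsilon|J|$.

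In particular, no algorithm has $\alpha$-regret and violation bounded by $2^{o(n)}T^{1-\Omega(1)}$ in self-play. The adversarial ratio of [4] cannot be improved even among cooperating learners who know $\rho$.

### 8.2 Bandits with Knapsacks

**Corollary 8.2.** Suppose each learner has one resource, with consumption in $[0,1]$, a void action, and a constant per-round budget $B/T\in(0,1)$. Then Theorem 4.2 and Corollary 8.1 hold for every $\alpha>\max\{B/T,1/2\}$.

For $B\ge T/2$, the threshold is therefore exactly the adversarial ratio $B/T$. For smaller budgets, our argument does not settle the communication needed for ratios in $(B/T,1/2]$.

### 8.3 Equilibria of Generalized Games

Constrained coarse correlated equilibria, constrained correlated equilibria [5, 7] and generalized Nash equilibria all satisfy $\mathrm{Err}_1\le\epsilon$ when their incentive and feasibility errors are at most $\epsilon$. Theorem 4.2 gives the following.

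**Corollary 8.3.** For some constant $\epsilon>0$, finding any of these equilibria requires $2^{\Omega(n)}$ bits, even with a constant number of actions and one strictly feasible constraint per player. If the safe action has cost $0$, the same bound holds for every constant ratio $\alpha>0$.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[2] Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. *STOC*, 2017. arXiv:1608.06580.

[3] S. Balseiro, Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*, 2019.

[4] M. Bernasconi, M. Castiglioni, A. Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575, 2024.

[5] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. The complexity of correlated equilibria in generalized games. arXiv:2506.01899, 2025.

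[6] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118, 2024.

[7] M. Bernasconi, M. Castiglioni, A. Marchesi, F. Trovò, N. Gatti. Constrained Phi-equilibria. *ICML*, 2023.

[8] M. Castiglioni, A. Celli, C. Kroer. Online learning with knapsacks: The best of both worlds. *ICML*, 2022.

[9] M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. *NeurIPS*, 2022.

[10] V. Conitzer, T. Sandholm. Communication complexity as a lower bound for learning in games. *ICML*, 2004.

[11] G. Debreu. A social equilibrium existence theorem. *PNAS*, 1952.

[12] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.

[13] G. Fikioris, B. Sivan, É. Tardos. Learning vs. optimizing players in budgeted games. arXiv:2611.05580, 2026.

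[14] J. Gaitonde, Y. Li, B. Light, B. Lucier, A. Slivkins. Budget pacing in repeated auctions: Regret and efficiency without convergence. *ITCS*, 2023.

[15] S. Hart, Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 2010.

[16] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[17] P.-K. Lin, Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. AMS*, 1985.

[18] S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

[19] T. Roughgarden, O. Weinstein. On the communication complexity of approximate fixed points. *FOCS*, 2016.

[20] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[21] F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.

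## A Omitted Proofs from Section 4

*Proof of Proposition 4.1.* (1) Each learner tosses a private coin of bias $q$ in every round. On heads it runs one step of Exp3.P [1] on its rewards, and on tails it plays safe.

The coin is independent of the others' current actions. By Azuma's inequality, each fixed action earns on the heads rounds a fraction $q$ of its total reward, up to $O(\sqrt{T\log n})$. The learner's cost is at most $\#\text{heads}-\rho\,\#\text{tails}=O(\sqrt{T\log n})$. Exp3.P has regret $O(\sqrt{T\log(nT)})$ against adaptive opponents. These bounds hold for all learners simultaneously with probability at least $1-1/n$. Hence $T=O(\log n)$ suffices, even against the unconstrained optimum.

(2) Each learner publishes rounded tables with $|\tilde f_i-f_i|\le\epsilon/2$ and $g_i-\epsilon\le\tilde g_i\le g_i-\epsilon/2$. This takes $O(n(K+1)^n)$ bits.

Action $0$ is strictly feasible in the rounded game. So each learner's feasible mixed strategies form a nonempty compact convex set that varies continuously with the others' strategies. Payoffs are multilinear, and Debreu's theorem [11] gives a mixed profile in which everyone plays a best feasible response. Every deviation feasible for $g_i$ is feasible for $\tilde g_i$. In the true game, this profile therefore has regret and violation at most $\epsilon$. ∎

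## B Omitted Proofs from Section 5

### Proof of Lemma 5.3

**Doubling.** Replace each vertex $v$ by $(v,1)$ and $(v,2)$. Add the edge $(v,1)\to(v,2)$ unless $v$ is isolated, and replace each edge $v\to v'$ by $(v,2)\to(v',1)$. Edges now alternate between two sides. Endpoints other than $o:=(0^d,1)$ correspond to solutions.

A label $(v,\nu)$ in the $k$-th star refers to the vertex $(v,k)$. From $\mathsf A(v,\nu)$, Alice obtains *claimed* neighbors for it on the opposite side. She treats the vertex as isolated if the claim gives $o$ a predecessor, or if the claimed predecessor and successor coincide. True claims do neither.

From here on, $v$ and $v'$ denote vertices of the doubled graph. The vector $e_v$ is the unit vector of the corresponding label with the all-zero note.

**The maps.** $G_B$ replaces each note by the true one and keeps the masses. It is $1$-Lipschitz.

Call two labels, referring to $v$ and $v'$, *linked* in this order if the first claims $v'$ as its successor and the second claims $v$ as its predecessor. At most one order is possible. To compute $G_A$, first erase the mass of every label claimed to be isolated. If two unlinked labels remain, subtract the smaller mass from both.

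This leaves masses $\mu,\mu'$ on linked labels referring to $v,v'$, with $\mu'=0$ if at most one label remains. Put $m=\mu+\mu'$ and $t=\mu'/m$, with $t=0$ if $m=0$. Let $b$ be the part of $m$ on vertices other than $o$.

Write $v^-$ and $v^+$ for claimed neighbors, replacing a missing neighbor by the vertex itself. Let $\Gamma$ be the piecewise linear curve with
$$\Gamma(-1)=e_{v^-},\quad \Gamma(0)=e_v,\quad \Gamma(1)=e_{v^+},\quad \Gamma(2)=e_{(v')^+}.$$
The last piece is used only if $\mu'>0$. The curve lies in $\mathcal Y$ and has norm $1$. Let $h(m)$ be $4m-1$ clipped to $[0,1]$, and let $\sigma(m)$ be $8m-5$ clipped to $[-1,1]$. Define
$$G_A:=h(m)\,\Gamma\big(t+\sigma(m)\big)+\big(1-h(m)\big)\max\{0,1-4b\}\,e_o .$$

Both terms are nonzero only if $b<\frac14<m<\frac12$. In that case $o$ has positive mass, so $v=o$, because $o$ has no predecessor. Also $\sigma(m)=-1$, so $\Gamma(t-1)=e_o$. Thus $G_A$ maps into $\mathcal Y$.

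For a fixed pair of labels, $G_A$ is an $O(1)$-Lipschitz function of the two masses, since $t$ matters only when $m>1/4$. When one mass is zero, the value depends only on the other label. In particular, the formula with $t=1$ agrees with the formula for $v'$ alone. Any two points of $\mathcal Y$ are joined by a shortest path that changes a label only at mass zero. Hence $G_A$ is $L$-Lipschitz for an absolute constant $L\ge1$.

**Approximate fixed points.** Let $G=G_A\circ G_B$, $\epsilon_1=1/50$ and $\epsilon_0=\epsilon_1/L$. Suppose that $\|G(y)-y\|\le\epsilon_0$ and that $y$ names no solution.

Put $z=G(y)$. Then $\|G(z)-z\|\le\epsilon_1$, and each endpoint other than $o$ has mass at most $\epsilon_1$ in $z$. All claims used by $G$ are true, so $z=\mu e_v+\mu'e_{v'}$ for an actual edge $v\to v'$, possibly with zero coefficients. Let $m,t,b$ refer to $z$.

*Case $m\ge1/2$.* Here $\|G(z)\|=1$, so $m\ge1-\epsilon_1$ and $\sigma(m)=1$. Thus $G(z)=(1-t)e_{v'}+te_{(v')^+}$. This has no mass on $v$, so $\mu\le\epsilon_1$ and $\mu'\ge1-2\epsilon_1$. Therefore $v'$ is not an endpoint, and $G(z)$ has mass only $\mu/m\le2\epsilon_1$ on $v'$. This contradicts $\|G(z)-z\|\le\epsilon_1$.

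*Case $m<1/2$.* Here $\sigma(m)=-1$, so $G(z)$ is supported on $\{v^-,v,o\}$. Hence $\mu'\le\epsilon_1$. If $v$ is an endpoint other than $o$, then $\mu\le\epsilon_1$. If $v$ is not an endpoint, then $G(z)$ has mass $h(m)t\le4\mu'$ on $v$, so $\mu\le5\epsilon_1$. If $v=o$, then $b=\mu'$. In all cases $b\le6\epsilon_1$, and
$$\|G(z)\|\ge1-24\epsilon_1=\tfrac12+\epsilon_1>\|z\|+\epsilon_1,$$
again a contradiction. ∎

### Proof of Lemma 5.5

Set
$$W=\Big\lceil\frac{8(L+1)}{\epsilon_0}\Big\rceil,\quad \beta=\frac\delta4,\quad \beta'=\frac{\delta^2}{16},\quad \tau=\frac{\beta'}{8LW},\quad \theta=\frac{\tau}{2+1/\delta}.$$
Then $\tau\le\beta$ and $\theta+\beta'+\beta'/\delta\le\beta$. Assume that all registers below are truthful and responsive. A random bit is *$\lambda$-pure with value $s$* if it equals $s$ with probability at least $1-\lambda$.

**Step 1: bits.** An *$s$-gate* on a bit $Z$ is a register whose input is $\bot$ if $Z=s$, and $*$ otherwise. It returns the bit $Z'=s$ if its output is $\bot$, and $Z'=1-s$ otherwise. Definition 5.4 gives
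$$\Pr(Z=s)\ge\tfrac12\ \Longrightarrow\ \Pr(Z'\ne s)\le\theta,\qquad\quad \Pr(Z'=s)\le\theta+\Pr(Z=s)/\delta .$$
An *$s$-amplifier* is an $s$-gate followed by a $(1-s)$-gate. It has two properties.

- If $\Pr(Z=s)\ge\frac12$, the middle bit equals $1-s$ with probability at most $\theta$. The result then equals $1-s$ with probability at most $\theta+\theta/\delta\le\tau$.
- If $\Pr(Z=s)\le\beta$, the middle bit equals $s$ with probability at most $\theta+\frac14\le\frac12$. The result is then $\theta$-pure with value $1-s$.

A *tree* on $Z$ first applies a $0$-amplifier. Then, for $\lceil\log_2(1/\tau)\rceil$ layers, it feeds every current bit to both a $0$-amplifier and a $1$-amplifier. Every bit has at least one $\tau$-pure child, and a $\beta$-pure bit has two $\tau$-pure children with its own value. By induction:

- (a) At most one leaf is not $\tau$-pure.
- (b) If $Z$ is $\beta$-pure, all leaves are $\tau$-pure with the same value.
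- (c) If $\Pr(Z=1)\le\frac12$, all leaves are $\tau$-pure with value $0$.

**Step 2: stars.** A *purifier* takes a random $X\in\mathcal S$ and has three parts.

- Register 1 has as input the label of $X$, or $\bot$ if $X=0$.
- Register 2 has input $O_1$ if $O_1\ne\bot$, and $*$ otherwise.
- For each $k\in[W]$, there is a tree on the bit $Z_k=\mathbb 1[\|X\|\ge k/W\text{ and }O_1\ne\bot]$.

Let $\mu$ be the average of all leaves. The purifier returns $Y=\mu e_{O_2}$, or $Y=0$ if $O_2=\bot$. Note that $Y$ is a function of register outputs alone.

**Claim B.1.** There is a deterministic $\bar y\in\mathcal S$ with $\mathbb E\|Y-\bar y\|\le4\tau$. If moreover $\Pr(\|X-\bar x\|\ge1/W)\le\beta'$ for some $\bar x\in\mathcal S$, then $\|\bar y-\bar x\|\le3/W$.

*Proof.* Let $\bar\mu$ be the average of the leaves' most likely values. By (a), $\mathbb E|\mu-\bar\mu|\le2\tau$. If $\Pr(O_1=\bot)\ge\frac12$, then (c) gives $\bar\mu=0$, and we take $\bar y=0$.

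Otherwise, truthfulness implies that register 1 has a label $w^*$ that is not light. It is unique, because that register's input is never $*$. Thus $\Pr(O_1\notin\{w^*,\bot\})\le\theta$. Every $w\ne w^*$ is then light for register 2, since $\Pr(I_2\in\{w,*\})\le\frac12+\theta$. Truthfulness and responsiveness of register 2 give
$$\Pr(O_2\ne w^*)\le\theta+(\theta+\theta/\delta)=\tau.$$
So $\bar y=\bar\mu e_{w^*}$ proves the first assertion.

For the second, suppose first that $\|\bar x\|<1/W$. For $k\ge2$, the bit $Z_k$ is $\beta'$-pure with value $0$. By (b), $\bar\mu\le1/W$, so $\|\bar y-\bar x\|\le2/W$.

Now suppose that $\|\bar x\|\ge1/W$. Then $X$ has the label of $\bar x$ with probability at least $1-\beta'$. Responsiveness gives $\Pr(O_1=\bot)\le\theta+\beta'/\delta<\frac12$, and this label is $w^*$. For every $k$ with $\big|k/W-\|\bar x\|\big|\ge1/W$, the bit $Z_k$ is $\beta$-pure with value $\mathbb 1[\|\bar x\|\ge k/W]$. At most two indices $k$ are excluded, so (b) gives $\big|\bar\mu-\|\bar x\|\big|\le3/W$. ∎

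**Step 3: the circuit.** Use four purifiers. Two return the coordinates of $Y_A\in\mathcal Y$, and two return those of $Y_B\in\mathcal Y$. The first two take the coordinates of $G_A(Y_B)$, and the other two take those of $G_B(Y_A)$. Let $\mathrm{dec}$ return the vertices named by $Y_A$. The number of registers depends only on $\delta$, and property 1 holds.

By Claim B.1, there are $\bar y_A,\bar y_B$ within expected distance $8\tau$ of $Y_A,Y_B$. By Markov's inequality,
$$\Pr\big(\|G_A(Y_B)-G_A(\bar y_B)\|\ge1/W\big)\le8LW\tau=\beta',$$
and likewise for $G_B$. The second part of the claim gives
$$\|\bar y_A-G_A(\bar y_B)\|\le6/W,\qquad \|\bar y_B-G_B(\bar y_A)\|\le6/W.$$
With probability at least $1/2$, we have $\|Y_A-\bar y_A\|\le16\tau\le2/W$. On that event,
$$\|G_A(G_B(Y_A))-Y_A\|\le8(L+1)/W\le\epsilon_0.$$
Lemma 5.3 now gives property 2. ∎

## C Omitted Proofs from Section 6

### Proof of Lemma 6.1

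Fix $r\in\mathcal R$ and let $j=|u|+1$. Call a pair *light* if it is expensive at $ur$ with probability at most $\frac12+2\delta$, given $\mathcal L_u$. Call a team *light* if its register sequence starts with $ur$ and its pair $(p,a_j)$ is light.

**Step 1: action $j$ is feasible for each member of a light team $\ell$.** Outside $\mathcal L_u$, the cost $c_{\ell,j}$ is nonpositive. Hence
$$\mathbb E\,c_{\ell,j}(\mathbf x,\zeta)\le\Pr(\mathcal L_u)\Big((2-10\delta)\big(\tfrac12+2\delta\big)-1\Big)\le-\delta^2 .$$
When one member switches to $j$, only the $K$ shortfalls of its team change, each by at most $1/S$. The function $c_{\ell,j}$ depends on the profile only through comparisons of shortfalls with $\zeta$. It therefore changes with probability at most $K/(\delta S)$, and by at most $2+\rho$.

Since $S\ge KM$ and $M\ge1/(\theta\delta^3)\ge(2+\rho)/\delta^3$, the expected change is at most $\delta^2$. So the deviation is feasible.

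**Step 2: light teams have small shortfall.** By Step 1, each member $i$ of a light team $\ell$ has
$$\mathrm{Opt}_i\ge\sum_{k\ge j}\omega_k\,\mathbb E s_{\ell,k}-\frac1S.$$
A positive shortfall implies $\phi_{\ell,k}<\pi$. The team's average reward is therefore
$$\sum_k\omega_k\,\mathbb E[\phi_{\ell,k}s_{\ell,k}]\le\pi\sum_k\omega_k\,\mathbb E s_{\ell,k}.$$
Let $\mathrm{err}_\ell$ be the team's average error. Using $\alpha-\pi=\gamma$ and $\sum_{k<j}\omega_k\le2\omega_j/M$, we get
$$\mathrm{err}_\ell\ge\gamma\omega_j\,\mathbb E s_{\ell,j}-\frac1S-\frac{2\omega_j}{M}.$$
There are $NQ$ teams in total, and their errors sum to at most $NQ\epsilon$. Since $1/\omega_j\le2M^K$,
$$\sum_{\ell\text{ light}}\mathbb E s_{\ell,j}\le\frac{NQ}{\gamma}\Big(2M^K\big(\epsilon+\tfrac1S\big)+\frac2M\Big)=\frac{6NQ}{\gamma M}\le NQ\eta .$$
Each shown light pair has its own light team with shortfall above $\delta$. By Markov's inequality,
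$$\Pr\big(\text{at least }\delta N/2\text{ light pairs are shown at }ur\big)\le\frac{2Q\eta}{\delta^2}=\theta\delta. \tag{1}$$

**Step 3: from pairs to labels.** Work conditionally on $\mathcal L_u$, and let $w$ be a light label. The pair $(p,C(w)_p)$ is expensive only if $I_{ur}\in\{w,*\}$, or if $I_{ur}$ is another label whose codeword agrees with $C(w)$ at $p$.

The probability of the second event, averaged over $p$, is at most $\delta^2/2$. It thus exceeds $\delta$ for at most $\delta N/2$ positions. All other pairs of $w$ are light.

Consequently, if $O_{ur}$ is any light label, the event in (1) occurs. Its probability given $\mathcal L_u$ is at most $\theta\delta/\Pr(\mathcal L_u)\le\theta$. ∎

### Proof of Lemma 6.2

Suppose that, for some $u$ with $|u|<K$ and $\Pr(\mathcal L_u)>\delta$, all registers $(I_{ur},O_{ur})$ are responsive given $\mathcal L_u$. They are truthful by Lemma 6.1. Lemma 5.5 then shows that the profile is revealing with probability at least $\delta/2$. We assume that no such $u$ exists and derive a contradiction.

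**Step 1: descent.** Start from the empty word $u_0$. As long as $\Pr(\mathcal L_{u_{j-1}})>\delta$, choose an unresponsive register $u_j=u_{j-1}r_j$ and a label $w_j$ that witnesses the failure. Define
$$D_j:=\mathcal L_{u_{j-1}}\cap\{O_{u_j}=\bot\},\qquad F_j:=\mathcal L_{u_{j-1}}\cap\big\{I_{u_j}\notin\{w_j,*\}\big\}.$$
The failure of responsiveness says that
$$\Pr(D_j)>\theta\Pr(\mathcal L_{u_{j-1}})+\Pr(F_j)/\delta. \tag{2}$$
Since $\mathcal L_{u_j}=\mathcal L_{u_{j-1}}\setminus D_j$, we have $\Pr(\mathcal L_{u_j})\le(1-\theta)^j$. The descent therefore stops at some depth $J\le K$, with $\Pr(\mathcal L_{u_J})\le\delta$.

The events $D_1,\dots,D_J,\mathcal L_{u_J}$ partition the probability space. Summing (2) shows that $F:=\bigcup_jF_j$ has probability at most $\delta$.

**Step 2: the teams that pay.** Extend $u_J$ arbitrarily to a word of length $K$. For each position $p$, choose a team $\ell_p$ with that position and word, and with $a_j=C(w_j)_p$ for all $j\le J$.

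Consider an outcome in $D_j\setminus F$. For each chosen team, actions $1,\dots,j$ cost $1-10\delta$, because their events $\mathcal L$ hold and their pairs are expensive. Action $0$ costs $-\rho$. So do all actions above $j$, because $\mathcal L_{u_j}$ fails.

Since $O_{u_j}=\bot$, fewer than $\delta N$ pairs of $w_j$ are shown. At every other position, $\phi_{\ell_p,j}\ge\pi-\zeta\ge\pi-2\delta$. The average $\bar\phi$ of $\phi_{\ell_p,j}$ over $p$ is thus at least $\pi-3\delta$. The average cost of the chosen learners at this outcome is
$$(1-10\delta)\bar\phi-\rho(1-\bar\phi)\ \ge\ (1+\rho)(\bar\phi-q)-10\delta\ \ge\ \gamma-13\delta .$$

The remaining outcomes lie in $F\cup\mathcal L_{u_J}$, which has probability at most $2\delta$. There the cost is at least $-(1+\rho)$. So the expected average cost of the chosen learners is at least
$$\gamma-13\delta-2\delta(2+\rho)=\delta .$$
They form a fraction $1/Q$ of all learners. Hence $\mathrm{Err}_\alpha(\xi)\ge\delta/Q>\epsilon$, a contradiction. ∎

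## D Omitted Proofs from Sections 7 and 8

*Proof of Theorem 7.1.* Let $2^{3c_0d}$ be the lower bound in Theorem 5.2. There is a distribution $\mathcal D$ over instances on which every protocol with $2^{c_0d}$ bits succeeds with probability at most $2^{-c_0d}$. Otherwise, the minimax theorem would give a public-coin protocol with that success probability on every instance. Repeating it $O(2^{c_0d})$ times and checking the candidates would contradict Theorem 5.2.

Build the game from $K$ independent draws from $\mathcal D$. Suppose that a protocol outputs a revealing profile with probability greater than $2^{-cn}$. Then for some fixed $j$, it reveals a solution of instance $j$ with probability greater than $2^{-cn}/K$.

Alice and Bob place their own instance at level $j$ and draw the others with public coins. Rewards, outputs $O_u$ and events $\mathcal L_u$ do not depend on any instance. A team's costs depend on instance $j$ only through the single map $\mathrm{in}^j_{r_j}$. By Lemma 5.5, Alice or Bob knows this map and can simulate that team. Together they can simulate the protocol.

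Shortfalls take at most $S+1$ values, and there are constantly many words $u$. As $\zeta$ and $u$ vary, each output profile therefore yields $O(1)$ candidate vertices, which both parties can compute. They check all candidates, using $O(d\,2^{cn})$ bits in total. Since $n=\Theta(d)$, a small enough $c$ contradicts the choice of $\mathcal D$. ∎

*Proof of Corollary 8.1.* Let $c$ be as in Theorem 7.1. For large $n$, the first $2^{cn/2}$ rounds form a protocol with at most $2^{cn}$ bits, whose output we take to be the list of played profiles. For some game, none of these profiles is revealing with probability at least $1-2^{-cn}$.

On that event, Lemma 6.2 gives $\mathrm{Err}_\alpha>\epsilon$ for every distribution on played profiles, including the uniform distribution on each interval. Since each $\mathrm{err}_i\le1$, at least a fraction $\epsilon/2$ of the learners have error at least $\epsilon/2$. Pad with dummy learners as in Section 7 and rename the constants. ∎

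*Proof of Corollary 8.2.* If $B/T\ge1/2$, choose $\rho\ge1$ with $q=B/T$. Take the consumption to be $(g_i+\rho)/(1+\rho)\in[0,1]$. Action $0$ is void, and consumption minus $B/T$ equals $g_i/(1+\rho)$.

If $B/T<1/2$, use $\rho=1$ and multiply this consumption by $2B/T$. In both cases the feasible deviations are unchanged, and violations are scaled by a positive constant. ∎
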